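# Cooperative Jamming with Finite Constellations: For Almost All Gains, No Algorithm Approximates the Gaussian Secrecy Capacity

Claude

*Autonomous unpublished manuscript*

*Abstract*—A cooperative jammer that uses a lattice code is known to support much larger secrecy rates over a Gaussian wiretap channel than one that sends Gaussian noise. In this work, we ask whether the best rate over all jamming codes can be calculated when the two inputs are restricted to given finite constellations. We show that it cannot. We consider the scalar channel, with its gains fixed in advance. The normalized cross gain may be any real number outside a set of measure zero, or any computable real number that is not algebraic of degree at most three. For each such channel, no algorithm that takes the two constellations as input can approximate the secrecy capacity to within any fixed number of bits. This holds for both the weak and the strong secrecy notion. For computable gains in this class, the constellations can be sets of integers, and the length of the jamming blocks needed to come within a fixed gap of capacity has no computable bound. The proof shows that codes of high secrecy rate must contain a system of permutations of the time indices, and then applies the undecidability of subgroup tests.

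## I. INTRODUCTION

The study of secrecy against an adversary with unlimited computing power began with Shannon [1]. For a wiretap channel with one transmitter, Wyner [2] and Csiszár and Körner [3] reduced the secrecy capacity to an optimization over a single channel use. The smallest extension with interference adds a second transmitter, which has no message and only tries to confuse the eavesdropper. This is the wiretap channel with a cooperative jammer [4], [5], or the interference channel with one confidential message.

He and Yener [6] showed that structure in the jamming signal matters in the Gaussian version of this model. With lattice codes the secrecy rate grows without bound with the power, unless the channel is degraded, whereas with Gaussian codebooks it saturates. In [7], they strengthened the secrecy guarantee of their nested lattice scheme. The *weak* notion

$$\frac1n I(W;Y_2^n)\to 0 \tag{1}$$

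was replaced with the *strong* notion

$$I(W;Y_2^n)\to 0, \tag{2}$$

with exponential decay. Here $W$ is the message and $Y_2^n$ is what the eavesdropper receives. Xie and Ulukus [8] later proved that, under power constraints, the secure degree of freedom is $1/2$ for almost all gains.

These results leave open how much structure a good jammer needs, and whether the capacity has a formula like that of [3]. Two methods suggest themselves. The first, used in [6] and discussed in [7], regards a block of $N$ channel uses as one letter and applies [3]. Every $N$ gives a lower bound, but nothing says when $N$ is large enough. The second is to settle for a constant gap. Without secrecy this succeeds: the bounds of Telatar and Tse [9] for the two-user Gaussian interference channel differ by a constant, whatever the input alphabets are.

In this work we prove that, when the inputs are confined to prescribed finite constellations, neither these methods nor any other can succeed in general. For almost every fixed choice of the gains, no algorithm approximates the secrecy capacity, as a function of the constellations, to within a constant. The channel has a single message, scalar inputs and no memory.

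Undecidability is known for network coding [10] and for the closure of the entropy region [11], where the number of variables grows with the instance. Recent preprints prove uncomputability for quantum capacity [12] and for power constrained Gaussian networks carrying ordinary messages [13]. Our source of hardness is the theorem of Bowen, Chapman, Lubotzky and Vidick on subgroup tests [14], [15], which builds on [16]. We also borrow signaling along powers of the gain from real interference alignment [17], the treatment of carries as side information from [6], [7], and the pairing of two converse bounds from [8].

The new steps are the following. We design constellations for which a high secrecy rate forces all pairs of typical codewords to obey one prescribed linear inequality between Hamming distances. We then show that a single such inequality can force a large code to describe permutations with prescribed local relations.

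Section II collects the results that we quote. Section III introduces the combinatorial problem. Section IV gives the channel model and Section V the main results. The proofs are in Sections VI and VII, and Section VIII concludes.

## II. SUPPORTING RESULTS

Logarithms are to base 2, and $[n]=\{1,\dots,n\}$. We write $d$ for the Hamming distance divided by the length. Let $h(t)$ be the binary entropy for $t\le1/2$ and $1$ for $t>1/2$, so that $h(t)\le2\sqrt t$. A ball of radius $\varepsilon$ in $\Omega^n$ has at most $2^{n(h(\varepsilon)+\varepsilon\log|\Omega|)}$ points. A random binary string at expected distance at most $\varepsilon$ from a fixed string has entropy at most $nh(\varepsilon)$.

*Lemma 1:* [18] If $V\in\Omega^n$ has $H(V)\ge n(\log|\Omega|-\varepsilon)$, then $V$ can be coupled with a uniform $Y\in\Omega^n$ so that $\mathbb E\,d(V,Y)\le\sqrt\varepsilon$.

*Lemma 2:* [19], [20] There is an absolute constant $C$ with the following property. If $g:\{\pm1\}^n\to\{\pm1\}$ has $\sum_j\hat g(\{j\})^2\ge1-\eta$, then for some index $j$ and sign $\zeta$, $g(y)=\zeta y_j$ for all but a fraction $C\eta$ of the inputs.

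*Lemma 3:* [21], [22] For a discrete memoryless wiretap channel with input $V$, receiver output $Y$ and eavesdropper output $Z$, every rate below $I(V;Y)-I(V;Z)$ is achievable with error probability and total leakage exponentially small in the block length.

Let $\mathcal S$ be a finite set of generators. An *action* assigns a permutation $\sigma_s$ of a common set $[n]$ to each $s\in\mathcal S$. Put $\sigma_{s^{-1}}=\sigma_s^{-1}$, and $\sigma_w=\sigma_{s_1}\circ\dots\circ\sigma_{s_{|w|}}$ for a word $w=s_1\cdots s_{|w|}$ in the generators and their inverses. Given a finite set $\mathcal W$ of words, the *pattern* of $i\in[n]$ is $\{w\in\mathcal W:\sigma_w(i)=i\}$.

*Theorem 1:* [14, Main Theorem II], [15, Theorem 1.1] From a Turing machine one can compute $\mathcal S$, $\mathcal W$, a family $\mathcal P$ of subsets of $\mathcal W$, and a rational $\gamma>0$, such that:

1) If the machine halts, there is an action in which every point has its pattern in $\mathcal P$.
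2) If it does not halt, then in every action at least a fraction $\gamma$ of the points have patterns outside $\mathcal P$.

The references state this for a subgroup test, which is a distribution on finitely many challenges. To obtain the form above, let $\mathcal W$ contain all words inspected by challenges of positive probability, and let $\mathcal P$ contain the patterns that pass all these challenges.

We may assume that $\mathcal P\ne\emptyset$. Otherwise the machine does not halt, and we use instead $\mathcal S=\{s\}$, $\mathcal W=\{s,s^2\}$, $\mathcal P=\{\{s\}\}$ and $\gamma=1$.

## III. COMPARISON SYSTEMS

Let $\mathcal A$ be a finite alphabet. A function $f$ on $\mathcal A$ is applied to words letter by letter, and we write $d_f(x,\tilde x)=d(f(x),f(\tilde x))$. A *bit* is a function $\mathcal A\to\{0,1\}$. Bits are added modulo 2. Fix a map $o:\mathcal A\to\{0,1\}^m$, whose components are called the *free bits*.

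*Definition 1:* A code $\mathcal C\subseteq\mathcal A^n$ is *$\varepsilon$-dense* if $|o(\mathcal C)|\ge2^{n(m-\varepsilon)}$. For bits $u,v$ and a permutation $\sigma$ of $[n]$, we write $v\simeq u\circ\sigma$ on $\mathcal C$ if, for each $i$, the sum $v(x_i)+u(x_{\sigma(i)})$ is the same for all $x\in\mathcal C$. A bit $v$ is *anchored* to a free bit $u$ if this holds for some $\sigma$.

If $v\simeq u\circ\sigma$, then $d_v=d_u$ exactly on $\mathcal C$. We also note that if an $\varepsilon$-dense code is split into at most $2^{n\eta}$ parts, one of them is $(\varepsilon+\eta)$-dense.

*Lemma 4:* If $\mathcal C$ is $\varepsilon$-dense and $\xi\in(\{0,1\}^m)^n$, there are $x,\tilde x\in\mathcal C$ with $d(o(x)+o(\tilde x),\xi)\le2\sqrt\varepsilon$.

*Proof:* By Lemma 1, couple the uniform distributions on $o(\mathcal C)$ and on $o(\mathcal C)+\xi$ with the same uniform string. Then use the triangle inequality. ∎

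*Lemma 5:* There is an absolute constant $C\ge1$ such that the following holds with $\Phi(\varepsilon)=C\varepsilon^{1/16}$, for $0<\varepsilon\le1$. Let $\mathcal C$ be $\varepsilon$-dense, let $u$ be an anchored bit, and let $v$ be a bit with

$$d_u(x,\tilde x)\le d_v(x,\tilde x)+\varepsilon\qquad\text{for all }x,\tilde x\in\mathcal C. \tag{3}$$

Then $v\simeq u\circ\sigma$ on some $\Phi(\varepsilon)$-dense subcode, for some permutation $\sigma$.

Thus an approximate inequality on the code becomes an exact identity on a large subcode. The proof is in Appendix A.

*Definition 2:* A *comparison system* consists of $\mathcal A$, $o$, a finite set $\Sigma$, and a list of pairs of maps $\ell_t,r_t:\mathcal A\to\Sigma$, $t\in[T]$, in which repetitions are allowed. Put

$$\rho(x,\tilde x)=\sum_{t=1}^T\big[d_{\ell_t}(x,\tilde x)-d_{r_t}(x,\tilde x)\big]. \tag{4}$$

A code $\mathcal C\subseteq\mathcal A^n$ is *$\varepsilon$-contracting* if $\rho(x,\tilde x)\le\varepsilon$ for all $x,\tilde x\in\mathcal C$. It is *perfect* if $o$ maps it bijectively onto $(\{0,1\}^m)^n$, and for each $t$ there are a permutation $\tau_t$ of $[n]$ and maps $\pi_{t,i}:\Sigma\to\Sigma$ such that

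$$\ell_t(x_i)=\pi_{t,i}\big(r_t(x_{\tau_t(i)})\big)\qquad\text{for all }x\in\mathcal C,\ i\in[n]. \tag{5}$$

*Theorem 2:* From a Turing machine one can compute a comparison system and a rational $\varepsilon_0>0$ such that:

1) If the machine halts, a perfect code exists.
2) If it does not halt, no code is both $\varepsilon_0$-dense and $\varepsilon_0$-contracting.
3) In both cases, every $\varepsilon$-contracting code of length $n$ has at most $2^{n(m+h(\varepsilon)+\varepsilon\log|\mathcal A|)}$ words.

The proof is given in Section VII.

## IV. CHANNEL MODEL AND PROBLEM FORMULATION

We use the scaled model of [7, eq. (26)]. The intended receiver and the eavesdropper observe, respectively,

$$Y_1=X_1+\lambda X_2+\sqrt b\,Z_1,\qquad Y_2=X_1+X_2+Z_2. \tag{6}$$

Here $b>0$, and $Z_1,Z_2$ are standard Gaussian variables, independent over time and independent of the inputs. In the notation of [7], $\lambda=\pm\sqrt{ab}$, after the sign at the eavesdropper has been absorbed into $X_2$.

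The inputs are restricted to nonempty finite constellations $\mathcal X_1,\mathcal X_2\subset\mathbb R$, and there is no further input constraint. The transmitter maps a uniform message $W$ and its local randomness to $X_1^n\in\mathcal X_1^n$. The jammer draws $X_2^n\in\mathcal X_2^n$ from an arbitrary distribution. They share no randomness, so the joint distribution has the form

$$p(w,x_1^n)\,p(x_2^n). \tag{7}$$

Both distributions are known to all nodes. A rate is achievable if the receiver recovers $W$ with vanishing error probability while the secrecy condition holds. Let $C_w$ and $C_s$ be the suprema of the achievable rates under (1) and (2). Clearly $C_s\le C_w$.

We regard $\lambda$ and $b$ as fixed, and the constellations as the input of a computational problem. They will be subsets of $\mathbb Z+\mathbb Z\lambda+\mathbb Z\lambda^2$, with each point specified by its three integer coefficients.

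## V. MAIN RESULTS

*Definition 3:* A real number $\lambda$ is *admissible* if there is a computable function $\psi:\mathbb N\to\mathbb N$ such that $|f(\lambda)|\ge1/\psi(q)$ for every nonzero integer polynomial $f$ of degree at most 3 with coefficients in $[-q,q]$.

Every computable real number that is not algebraic of degree at most 3 is admissible, since the finitely many values $f(\lambda)$ can be evaluated until they are separated from zero. Examples are $2^{1/4}$ and $\pi$.

Almost every real number is also admissible. Indeed, $|f(\lambda)|<q^{-18}$ places $\lambda$ within $q^{-6}$ of a root of $f$. For a given $q$, such $\lambda$ have measure at most $6(2q+1)^4q^{-6}$, which is summable. By the Borel–Cantelli lemma, almost every $\lambda$ admits $\psi(q)=Cq^{18}$ for some integer $C$.

*Theorem 3:* Fix an admissible $\lambda$ and any $b>0$. There is an algorithm which, given a Turing machine and an integer $\Delta\ge1$, outputs finite constellations $\mathcal X_1,\mathcal X_2\subset\mathbb Z+\mathbb Z\lambda+\mathbb Z\lambda^2$ and an integer $R$ such that:

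1) If the machine halts, the rate $R+\Delta$ is achievable over (6), with the error probability and $I(W;Y_2^n)$ both decreasing exponentially in $n$.
2) If it does not halt, then for every $n$ and every distribution (7),

$$I(W;Y_1^n)-I(W;Y_2^n)\le nR. \tag{8}$$

In the second case $C_w\le R$. If $\lambda$ is computable, the constellations can be chosen as subsets of $\mathbb Z$.

*Corollary 1:* Fix an admissible $\lambda$, $b>0$ and an integer $\Delta\ge1$. No algorithm computes, from every pair of finite constellations, a rational number within $\Delta$ bits of $C_w$. The same is true of $C_s$.

*Proof:* Apply Theorem 3 with $2\Delta+1$ in place of $\Delta$. The estimate would exceed $R+\Delta$ exactly when the machine halts. ∎

The block method described in the introduction gives the rates

$$R_N=\frac1N\max\big[I(V;Y_1^N)-I(V;Y_2^N)\big], \tag{9}$$

where the maximum is over $p(v,x_1^N)p(x_2^N)$, with $V$ taking at most $|\mathcal X_1|^N$ values.

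*Corollary 2:* Let $\lambda$ be admissible, let $\lambda$ and $b>0$ be computable, and let $\Delta\ge1$ be an integer. There is no computable function $N_0$ such that, for all finite integer constellations,

$$\max_{N\le N_0(\mathcal X_1,\mathcal X_2)}R_N\ge C_s-\Delta.$$

*Proof:* Each $R_N$ is the maximum of a computable function on a product of simplices, so the left side could be computed to any accuracy. Apply Theorem 3 with $\Delta+1$. The left side would be at least $R+1$ if the machine halts, and by (8) at most $R$ if it does not. ∎

*Remark 1:* For computable admissible $\lambda$ and computable $b$, Corollary 1 excludes every capacity formula, exact or within a constant, that optimizes finitely many mutual information terms over auxiliary variables with computably bounded alphabets.

*Remark 2:* Model (6) is what remains of the multiple access wiretap channel, or of the interference channel with two confidential messages, when the second user has rate zero [6]. Hence, for admissible gains and finite constellations, the largest rate of the first user in these models cannot be approximated either.

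*Remark 3:* The constellations are very large and depend on the machine. Theorem 3 makes no claim about the channel with power constraints alone, or about rational, quadratic or cubic $\lambda$.

## VI. PROOF OF THEOREM 3

We first build a noiseless channel over $\mathbb Z_M$ from the system of Theorem 2. We then show that (6) imitates it up to a number of bits that does not depend on $M$.

### A. A Modular Channel

Put $E=T|\Sigma|$ and $C_0=3\log|\mathcal A|+2$. Choose a rational $\delta\in(0,1/2]$ with

$$h(\delta)+\delta\,(4+m+2\log|\mathcal A|)\le\varepsilon_0. \tag{10}$$

Let $k\ge1/\delta$ be an integer, to be fixed at the end. Choose an integer $L$ with

$$\log L\ge\max\{m,\ (T+2C_0/\delta)/\delta\} \tag{11}$$

such that $[L,2L]$ contains $k$ distinct primes $p_1,\dots,p_k$. Let $M=p_1\cdots p_k$, so that $\mathbb Z_M\cong\prod_j\mathbb Z_{p_j}$.

A *table* is an element of $\mathbb Z_M^{[T]\times\Sigma}\cong\mathbb Z_M^E$. Fix $z_0\in\Sigma$. For a table $S$, let $S_-$ list its $E-T$ entries $S(t,z)$ with $z\ne z_0$. Let $\theta S$ list its $T$ row sums $\sum_zS(t,z)$, followed by $S_-$. The map $\theta$ is an automorphism of $\mathbb Z_M^E$.

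In one channel use, the transmitter chooses

$$x\in\mathcal A^k,\qquad P,P'\in\mathbb Z_M^T,\qquad Q_0\in\mathbb Z_M^{2E-T},\qquad Q\in\mathbb Z_M^E.$$

It forms two tables, whose residues modulo $p_j$ are

$$S(t,z)\equiv P(t)\,\mathbf 1[\ell_t(x_j)=z],\qquad S'(t,z)\equiv P'(t)\,\mathbf 1[r_t(x_j)=z]. \tag{12}$$

Thus $x$ selects the entries in which $P$ and $P'$ are placed, and $\theta S=(P,S_-)$. The transmitter also forms $O=o(x)\in\{0,1\}^{mk}$, which we regard as an element of $\mathbb Z_M$. This is possible because $M\ge2^{mk}$.

The jammer chooses $J=(K_0,U,U',K)$. Here $K_0\in\mathbb Z_M^{2E-T}$, $U$ and $U'$ are tables, and $K=(K_Q,K_O)\in\mathbb Z_M^E\times\mathbb Z_M$.

Each node arranges its symbols in three layers of $2E+1$ digits:

$$\begin{aligned}
\mathbf a_0&=(0^T,Q_0,0),&\mathbf a_1&=(\theta S,S',0),&\mathbf a_2&=(Q,0^E,O),\\
\mathbf b_0&=(0^T,K_0,0),&\mathbf b_1&=(\theta U,U',0),&\mathbf b_2&=(K_Q,0^E,K_O).
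\end{aligned} \tag{13}$$

The eavesdropper observes the three sums $\mathbf a_l+\mathbf b_l$. At the receiver the jammer is shifted by one layer, so it observes $\mathbf a_0$, $\mathbf a_1+\mathbf b_0$, $\mathbf a_2+\mathbf b_1$ and $\mathbf b_2$. Equivalently, the outputs of the receiver and the eavesdropper are

$$B_1=\big(Q_0,\ P,\ (S_-,S')+K_0,\ Q+\theta U,\ U',\ O,\ K\big), \tag{14}$$

$$B_2=\big(Q_0+K_0,\ S+U,\ S'+U',\ (Q,O)+K\big). \tag{15}$$

When the channel is used $n$ times, the same letters denote the whole sequences. Put

$$R^*=mk+3E\log M.$$

### B. Achievability

*Lemma 6:* If the machine halts, there are a length $n_0$, a jamming distribution, and a variable $V$ that determines the transmitter's $n_0$ symbols, such that $I(V;B_1)=n_0R^*$ and $I(V;B_2)=0$.

*Proof:* Take a perfect code, of length $n_0$. Define a linear map $\varphi$ on sequences of $n_0$ tables by

$$\varphi(U')_i(t,z)=\sum_{z':\ \pi_{t,i}(z')=z}U'_{\tau_t(i)}(t,z'). \tag{16}$$

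The jammer draws $K_0,U',K$ independently and uniformly, and sets $U=\varphi(U')$.

Let $V=(O,P,Q_0,Q)$ be uniform over its possible values, so that $H(V)=n_0R^*$. For each $j\in[k]$, the transmitter takes $(x_{ij})_{i\in[n_0]}$ to be the codeword whose free bits are prescribed by $O$. It sets $P'_{\tau_t(i)}(t)=P_i(t)$. Then (5) and (12) give $S=\varphi(S')$.

The pair $(U,U')$ is uniform on a subgroup that contains $(S,S')$, and $K_0,K$ are independent one-time pads. Hence $B_2$ is independent of $V$. The receiver sees $O,P,Q_0$ directly. It computes $U$ from $U'$, and so recovers $Q$. ∎

### C. Converse

*Lemma 7:* Suppose that the machine does not halt. Then for every $n$, whenever $W$ and the transmitter's symbols are jointly independent of $J$,

$$\mathcal I:=I(W;B_1)-I(W;B_2)<n(R^*-\delta k).$$

*Proof:* Suppose otherwise. Put $n'=nk$ and $\Lambda=n\log M$, and regard $x$ as a random word in $\mathcal A^{n'}$.

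*Step 1: two upper bounds.* From (14),

$$H(B_1)\le H(O)+H(P)+H(U',K)+(5E-2T)\Lambda.$$

Given the transmitter's symbols, $B_1$ determines $J$. Since $P$ is part of $B_1$, it follows that $H(B_1|W)\ge H(P|W)+H(J)$. Also $I(W;P)-I(W;B_2)\le H(P|B_2)$. Therefore

$$\mathcal I\le H(O)+H(P|B_2)+(5E-2T)\Lambda-H(K_0,U|U',K). \tag{17}$$

For the second bound, let $X=(Q_0,S,S',Q,O)$, so that $B_2=X+J$. Then

$$\mathcal I\le I(W;X)-I(W;B_2)\le H(X|B_2)=H(J|B_2),$$

and hence

$$\mathcal I\le H(U',K|B_2)+H(K_0,U|U',K)-I(K_0,U;B_2|U',K). \tag{18}$$

Define

$$\begin{aligned}
\alpha_1&=T\Lambda-H(P|B_2),\\
\alpha_2&=H(x)+(T+E)\Lambda-H(U',K|B_2),\\
\alpha_3&=I(K_0,U;B_2|U',K).
\end{aligned}$$

All three are nonnegative. For $\alpha_2$ this holds because $B_2,x,P',Q$ determine $U'$ and $K$. Adding (17) and (18) gives

$$2\mathcal I\le6E\Lambda+H(O)+H(x)-\alpha_1-\alpha_2-\alpha_3.$$

By assumption $\mathcal I\ge3E\Lambda+n'(m-\delta)$, so

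$$H(O)+H(x)\ge2n'(m-\delta)+\alpha_1+\alpha_2+\alpha_3. \tag{19}$$

Since $H(O)\le n'm$, we obtain in particular

$$\alpha_1+\alpha_2+\alpha_3\le H(x)+2n'. \tag{20}$$

*Step 2: conditions on the jammer.* A *cell* is a tuple $(i,j,t,z)$. It holds the residue modulo $p_j$ of the entry $(t,z)$ at time $i$, and has weight $\log p_j$. For a set $D$ of cells, let $\|D\|$ be its weight and $U[D]$ the restriction of $U$ to it.

A word $y\in\mathcal A^{n'}$ selects two sets of cells, each of weight $T\Lambda$:

$$A_y=\{(i,j,t,\ell_t(y_{ij}))\},\qquad A'_y=\{(i,j,t,r_t(y_{ij}))\}.$$

Let a bar denote the complement, and put $\Xi_y=(K_O,U'[\bar A'_y])$. The following nonnegative numbers depend only on $y$ and on the jamming distribution:

$$\begin{aligned}
f_1(y)&=T\Lambda-H(U[A_y]\mid\Xi_y),\\
f_2(y)&=(T+E)\Lambda-H(K_Q,U'[A'_y]\mid U[\bar A_y],\Xi_y),\\
f_3(y)&=H(U[\bar A_y]\mid U',K).
\end{aligned}$$

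Given $x=y$, the output $B_2$ reveals $\Xi_y$ and $U[\bar A_y]$, and together with $U[A_y]$ it determines $P$. As $x$ is independent of $J$, this yields

$$\begin{aligned}
H(P|B_2,x)&\le T\Lambda-\mathbb Ef_1(x),\\
H(U',K|B_2,x)&\le(T+E)\Lambda-\mathbb Ef_2(x),\\
I(K_0,U;B_2|U',K,x)&\ge\mathbb Ef_3(x).
\end{aligned}$$

Removing $x$ from the conditioning changes each left side by at most $H(x)$. Hence $\mathbb Ef_1\le\alpha_1+H(x)$, $\mathbb Ef_2\le\alpha_2$ and $\mathbb Ef_3\le\alpha_3+H(x)$. By (20), the sum $f=f_1+f_2+f_3$ satisfies

$$\mathbb Ef(x)\le3H(x)+2n'\le C_0n'. \tag{21}$$

*Step 3: comparing two words.* For every $y$,

$$H(U[\bar A_y]\mid\Xi_y)=f_3(y)+I(U[\bar A_y];K_Q,U'[A'_y]\mid\Xi_y)\le f_3(y)+f_2(y). \tag{22}$$

Take two words $y,\tilde y$, and let $D=A_y\setminus A_{\tilde y}$. Since $D\subseteq A_y$,

$$H(U[D]\mid\Xi_y)\ge\|D\|-f_1(y).$$

Since $D\subseteq\bar A_{\tilde y}$, inequality (22) for $\tilde y$ gives

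$$H(U[D]\mid\Xi_y)\le H(\Xi_{\tilde y}\mid\Xi_y)+H(U[\bar A_{\tilde y}]\mid\Xi_{\tilde y})\le\|A'_y\setminus A'_{\tilde y}\|+f(\tilde y).$$

The set $D$ has $n'\sum_td_{\ell_t}(y,\tilde y)$ cells, and $A'_y\setminus A'_{\tilde y}$ has $n'\sum_td_{r_t}(y,\tilde y)$ cells. All weights lie between $\log L$ and $1+\log L$. Therefore

$$\rho(y,\tilde y)\log L\le T+\frac{f(y)+f(\tilde y)}{n'}. \tag{23}$$

*Step 4: extracting a code.* Let $\mathcal C=\{y:f(y)\le C_0n'/\delta\}$. By (21), $\Pr(x\notin\mathcal C)\le\delta$. By (11) and (23), $\mathcal C$ is $\delta$-contracting. Part 3 of Theorem 2 then gives

$$H(x)\le1+n'\big(m+h(\delta)+2\delta\log|\mathcal A|\big).$$

We also have $H(O)\le1+\delta n'm+\log|o(\mathcal C)|$. Insert both bounds in (19), and use $1/n'\le\delta$ and (10). The result is

$$\log|o(\mathcal C)|\ge n'(m-\varepsilon_0).$$

So $\mathcal C$ is $\varepsilon_0$-dense and $\varepsilon_0$-contracting, contrary to part 2 of Theorem 2. ∎

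### D. Return to the Gaussian Channel

Represent $\mathbb Z_M$ by $\{0,\dots,M-1\}$. For a layer $\mathbf a$, let $\langle\mathbf a\rangle$ be the integer that has these digits in base $2M$. Put $q=(2M)^{2E+1}$, and map the symbols of the two nodes to

$$\bar X_1=\psi(q)\sum_{l=0}^2\lambda^l\langle\mathbf a_l\rangle,\qquad\bar X_2=\psi(q)\sum_{l=0}^2\lambda^l\langle\mathbf b_l\rangle. \tag{24}$$

The constellations are the sets of all these values, and $X_i=\bar X_i$. If $\lambda$ is computable and integer constellations are wanted, each value $\bar X_i$ is instead replaced with a fixed integer $X_i$ at distance at most 1. We treat both cases together.

Let $\bar Y_1=\bar X_1+\lambda\bar X_2$ and $\bar Y_2=\bar X_1+\bar X_2$. Let $\hat Y_i$ be the possible value of $\bar Y_i$ that is nearest to $Y_i$.

*Lemma 8:* There is an integer $c_1$, depending only on $\lambda$ and $b$, such that the following holds with $c=3(2E+1)+c_1$. For any joint distribution of $W$ and the symbols over $n$ channel uses,

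$$I(W;Y_i^n)\ge I(W;\hat Y_i^n)\ge I(W;B_i)-nc,\qquad i=1,2, \tag{25}$$

$$I(W;Y_1^n)\le I(W;B_1)+nc, \tag{26}$$

$$I(W;X_1^n+X_2^n)\le I(W;B_2)+nc. \tag{27}$$

*Proof:* Each $\bar Y_i/\psi(q)$ is a polynomial in $\lambda$ of degree at most 3 with integer coefficients in $[0,q)$. By Definition 3, distinct coefficient vectors give values of $\bar Y_i$ at distance at least 1. The base $2M$ digits of the coefficients are the integer sums of the corresponding digits in (13). Hence $\bar Y_i$ determines $B_i$.

Conversely, an integer sum of two digits is determined by its residue modulo $M$ and one carry bit. This is the scalar case of the representation theorem of [6], [7]. Thus

$$H(\bar Y_i^n|B_i)\le3(2E+1)n. \tag{28}$$

List the possible values of $\bar Y_i$ in increasing order. The positions of $\hat Y_i$ and $\bar Y_i$ differ by an integer of absolute value at most $2|Y_i-\bar Y_i|$. The mean of this bound is at most a constant that depends only on $\lambda$ and $b$, and so is the entropy of that integer. Hence $H(\bar Y_i^n|\hat Y_i^n)\le nc_1$, which gives (25).

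Next, $Y_1-\bar Y_1$ is $\sqrt bZ_1$ plus a function of the inputs bounded by $1+|\lambda|$. Therefore

$$I(W;Y_1^n|\bar Y_1^n)\le\frac n2\log\Big(1+\frac{(1+|\lambda|)^2}{b}\Big),$$

and (26) follows from (28). Finally, $X_1+X_2$ has at most five possible values given $\bar Y_2$, and (27) follows from (28). ∎

The constant $c$ does not depend on $k$ or $M$. This is the purpose of using distinct primes: $k$ copies of the system share one set of carries. Now choose $k$ with $\delta k\ge4c+\Delta+3$, and compute an integer $R$ with

$$R^*-\delta k+2c\le R\le R^*-\delta k+2c+2.$$

Suppose that the machine halts. Let the jammer send independent blocks with the distribution of Lemma 6. This creates a discrete memoryless wiretap channel with input $V$ and outputs $\hat Y_1^{n_0}$ and $X_1^{n_0}+X_2^{n_0}$. The actual eavesdropper sees a degraded version of the second output. By Lemmas 3 and 6, (25) and (27), every rate below $R^*-2c$ is achievable with exponentially small error and leakage. This includes $R+\Delta$.

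Suppose that the machine does not halt. Assign to each constellation point one symbol that is mapped to it. Any distribution (7) then gives a distribution on symbols to which Lemma 7 applies. By (25) and (26),

$$I(W;Y_1^n)-I(W;Y_2^n)\le n(R^*-\delta k+2c)\le nR.$$

This is (8). With Fano's inequality and (1), it gives $C_w\le R$.

Every choice above is effective once $\psi$ and $c_1$ are fixed. This proves Theorem 3. ∎

## VII. PROOF OF THEOREM 2

We first express the conditions of Theorem 1 through several inequalities that hold separately. We then merge them into the single inequality that the channel provides.

### A. Separate Tests

Let $\mathcal S,\mathcal W,\mathcal P,\gamma$ be given by Theorem 1. A letter of the base alphabet $\mathcal B$ has the following components:

- A *label* $\omega$, consisting of a pattern $F\in\mathcal P$ and colors $c_w,c'_w\in\{0,1,2\}$ for $w\in\mathcal W$. We require $c_w\ne c'_w$ whenever $w\notin F$.
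- Bits $u_s$ and $u_{s^{-1}}$ for each $s\in\mathcal S$.
- Bits $v_{w,0},\dots,v_{w,|w|}$ for each $w\in\mathcal W$. We require $v_{w,|w|}=v_{w,0}$ whenever $w\in F$.

The free bits are $u_s$ for $s\in\mathcal S$, and $v_{w,0}$ for $w\in\mathcal W$. Every other bit has a *parent*: that of $u_{s^{-1}}$ is $u_s$, and that of $v_{w,j}$ is $v_{w,j-1}$. The *tests* are the following pairs $(\ell,r)$.

- (T1) $(\omega,\ \text{a constant})$.
- (T2) $(\text{child},\text{parent})$ and $(\text{parent},\text{child})$, for each bit that has a parent.
- (T3) $\big((u_s,v_{w,j-1}),\ (u_{s^{-1}},v_{w,j})\big)$, where $s$ is the $j$th letter of $w$, which may be an inverse generator.
- (T4) $\big(v_{w,0}\mathbf 1[c_w=\kappa],\ v_{w,|w|}\mathbf 1[c'_w=\kappa]\big)$, for $w\in\mathcal W$ and $\kappa\in\{0,1,2\}$.

A test *holds with slack $\varepsilon$* on a code if $d_\ell\le d_r+\varepsilon$ for every pair of codewords.

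*Lemma 9:* If the machine halts, these tests have a perfect code. Moreover, one can compute a rational $\varepsilon_*\in(0,1]$ such that, if the machine does not halt, there is no $\varepsilon_*$-dense code on which every test holds with slack $\varepsilon_*$.

*Proof:* Suppose that the machine halts, and take the action of Theorem 1. At position $i$, let $F(i)$ be the pattern of $i$. Color each cycle of $\sigma_w$ so that $c_w(i)\ne c_w(\sigma_w(i))$ unless $\sigma_w(i)=i$, and put $c'_w=c_w\circ\sigma_w$. All codewords have these labels. The free bits are arbitrary, and the others are given by

$$u_{s^{-1}}=u_s\circ\sigma_s,\qquad v_{w,j}=v_{w,j-1}\circ\sigma_{s_j}. \tag{29}$$

The first identity then holds for inverse generators as well. The second gives $v_{w,|w|}=v_{w,0}\circ\sigma_w$, so all letters belong to $\mathcal B$. In (T2)–(T4), the right string is a fixed permutation of the left string. In (T1), (5) holds with constant maps. So the code is perfect.

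Conversely, let $\mathcal C\subseteq\mathcal B^n$ be $\varepsilon$-dense, and let every test hold with slack $\varepsilon$. We pass to subcodes a bounded number of times, which preserves the tests. Below, $\varepsilon'$ denotes a bound $C\varepsilon^{\beta}$ that may increase from step to step. The positive constants $C,\beta$ can be computed from $\mathcal S,\mathcal W,\mathcal P$ and do not depend on $n$. We take $\varepsilon$ small enough that all these bounds are at most 1.

*Labels.* By (T1), all label strings lie in one ball of radius $\varepsilon$. Hence they coincide on an $\varepsilon'$-dense subcode.

*Permutations.* Apply Lemma 5 to the tests (parent, child), treating parents before their children. On an $\varepsilon'$-dense subcode we get permutations with

$$u_{s^{-1}}\simeq u_s\circ\sigma_s,\qquad v_{w,j}\simeq v_{w,j-1}\circ\tau_{w,j}.$$

The $\sigma_s$ define an action, and the first relation holds for inverse generators too.

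*Consistency.* Let $s$ be the $j$th letter of $w$, put $\tau=\tau_{w,j}$, and let $I$ be the set on which $\tau$ and $\sigma_s$ differ. For a uniformly random $D\subseteq[n]$, the mean of $|\sigma_s(D)\cup\tau(D)|-|D|$ is $|I|/4$. Fix a set $D$ that attains at least this value.

The bits $u_s$ and $v_{w,j-1}$ are anchored to different free bits. By Lemma 4, there are two codewords in which $u_s$ differs on $\sigma_s(D)$ and $v_{w,j-1}$ differs on $\tau(D)$, each up to $2\sqrt{\varepsilon'}n$ exceptions. To the same accuracy, both $u_{s^{-1}}$ and $v_{w,j}$ differ on $D$. Test (T3) gives

$$\frac{|I|}{4n}\le\varepsilon+8\sqrt{\varepsilon'}.$$

The string $v_{w,j}+v_{w,j-1}\circ\sigma_s$ takes at most $2^{|I|}$ values, so it is constant on an $\varepsilon'$-dense subcode. After doing this for all $w$ and $j$, we have

$$v_{w,|w|}\simeq v_{w,0}\circ\sigma_w. \tag{30}$$

*Points declared fixed.* Let $I_w=\{i:w\in F(i),\ \sigma_w(i)\ne i\}$. Let $\xi$ be the difference of the strings $v_{w,0}$ of any two codewords. By (30) and the definition of $\mathcal B$, we have $\xi(i)=\xi(\sigma_w(i))$ for all $i\in I_w$. A uniformly random string violates half of these equations on average, so some string violates at least half. Approximating that string by Lemma 4 gives

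$$|I_w|/2\le4\sqrt{\varepsilon'}n.$$

*Points declared moved.* Let $D_{w,\kappa}=\{i:\sigma_w(i)=i,\ c_w(i)=\kappa\ne c'_w(i)\}$. By Lemma 4, choose two codewords in which $v_{w,0}$ differs on $D_{w,\kappa}$, up to $2\sqrt{\varepsilon'}n$ exceptions. By (30), the same is true of $v_{w,|w|}$. On $D_{w,\kappa}$ the left side of (T4) equals $v_{w,0}$, and the right side is zero. Hence

$$|D_{w,\kappa}|\le(\varepsilon+4\sqrt{\varepsilon'})n.$$

A point $i$ outside all the sets $I_w$ and $D_{w,\kappa}$ has pattern $F(i)\in\mathcal P$. So at most a fraction $\varepsilon'$ of the points have patterns outside $\mathcal P$. Choose $\varepsilon_*$ so that this final bound is below $\gamma$, and apply Theorem 1. ∎

### B. Merging the Tests

It is not enough to add the tests, because a surplus in one could pay for a violation of another. We attach to each test a long string that acts as a switch. If two words have different switches at nearly all positions, the left distance of that test is nearly 1, and the test has almost no surplus to offer.

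Number the tests $(\ell_t,r_t)$, $t\in[T_0]$. List the label and the bits that are not free as $y_1,\dots,y_p$, with parents before children. The *defining test* of $y_j$ is (T1) for the label, and (child, parent) with child $y_j$ for a bit. Give it multiplicity $2^{p-j}T_0$, and give every other test multiplicity 1. Let $\mu_t$ denote these multiplicities and $\mu$ their sum.

Put $\eta=\varepsilon_*/2$, and choose an integer $g$ with

$$g\eta/\mu>\log|\mathcal B|+2T_0+1. \tag{31}$$

A letter of $\mathcal A$ consists of a letter of $\mathcal B$, called its *base part*, and strings $G_t,G'_t\in\{0,1\}^g$ for $t\in[T_0]$. The map $o$ lists the free bits of the base part and all the $G_t$. Let $o'$ be the same map with $G'_t$ in place of $G_t$.

Choose positive rationals $\varepsilon_0\le\varepsilon_1\le\dots\le\varepsilon_{gT_0}=\eta$, working downward, so that $\Phi(2\varepsilon_{\nu-1})\le\varepsilon_\nu$ and $1/\varepsilon_0$ is an integer. The comparison system has two kinds of pairs:

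- For each $t$, the pair $\big((G_t,\ell_t),(G'_t,r_t)\big)$, repeated $\mu_t$ times.
- For each $\nu\in[gT_0]$, the pair formed by the $\nu$th bit of $(G_1,\dots,G_{T_0})$ and the $\nu$th bit of $(G'_1,\dots,G'_{T_0})$, repeated $w_\nu$ times.

The last multiplicities are defined downward by

$$w_\nu=\frac1{\varepsilon_0}\Big(\mu+\sum_{\nu'>\nu}w_{\nu'}\Big). \tag{32}$$

The ranges of all these maps are embedded in one finite set $\Sigma$.

*Proof of part 1.* Take the perfect code of Lemma 9, with permutations $\tau_t$. Let the $G_t$ be arbitrary, and define $G'_t$ by $G_t=G'_t\circ\tau_t$. Then every pair satisfies (5).

*Proof of part 3.* Let $o'(x)=o'(\tilde x)$. Then only $y_1,\dots,y_p$ contribute to the right distances in (4). The component $y_j$ occurs on the right only in defining tests of later components and in tests that are not defining. Their total multiplicity is at most

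$$(2^{p-j}-1)T_0+(T_0-1)=2^{p-j}T_0-1.$$

On the left, its defining test contributes at least $2^{p-j}T_0\,d_{y_j}$. Each bit of the $G_t$ also contributes its own distance on the left, through the pairs of the second kind. Hence $\rho(x,\tilde x)\ge d(x,\tilde x)$.

In an $\varepsilon$-contracting code, each of the at most $2^{nm}$ fibers of $o'$ therefore lies in a ball of radius $\varepsilon$. This gives the stated bound.

*Proof of part 2.* Suppose that $\mathcal C_0\subseteq\mathcal A^n$ is $\varepsilon_0$-dense and $\varepsilon_0$-contracting. Cartesian powers of a code retain both properties, so we may assume that $n\ge1/\eta$.

We first remove the pairs of the second kind, one at a time. Suppose that $\mathcal C_{\nu-1}\subseteq\mathcal C_0$ is $\varepsilon_{\nu-1}$-dense, and that on it the first $\nu-1$ of these pairs contribute exactly zero to (4). Every term of (4) is at least $-1$. So, by (32), the $\nu$th pair satisfies

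$$w_\nu(d_\ell-d_r)\le\varepsilon_0+\varepsilon_0w_\nu,$$

and thus holds with slack $2\varepsilon_0$. Its left side is a free bit. Lemma 5 gives an $\varepsilon_\nu$-dense subcode $\mathcal C_\nu$ on which its right bit is anchored to its left bit. On $\mathcal C_\nu$ this pair contributes exactly zero, however large $w_\nu$ is.

At the end we have an $\eta$-dense code $\mathcal C$ on which the sequence $G'_t$ is a function of the sequence $G_t$, for each $t$, and

$$\sum_t\mu_t\big[d_{(G_t,\ell_t)}-d_{(G'_t,r_t)}\big]\le\varepsilon_0\le\eta. \tag{33}$$

Discard words so that $o$ is injective on $\mathcal C$, without changing $o(\mathcal C)$.

The *$t$-fiber* of a word consists of the words of $\mathcal C$ that have the same base part and the same sequence $G_t$. Call a word *rich* if each of its $T_0$ fibers has at least

$$\Theta=2^{n(g(T_0-1)-\log|\mathcal B|-T_0-1)}$$

elements. The number of words that are not rich is at most

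$$T_0\,|\mathcal B|^n\,2^{gn}\,\Theta=T_0\,2^{n(gT_0-T_0-1)}\le|\mathcal C|/2.$$

Choose the value of $(G_1,\dots,G_{T_0})$ that is shared by the most rich words, and let $\mathcal D$ be the set of those words. Since $o$ is injective and $n\ge1/\eta$, the base parts of $\mathcal D$ form a $2\eta$-dense code in $\mathcal B^n$.

Fix $x,\tilde x\in\mathcal D$ and a test $t$. The sequences $G_{t'}$ with $t'\ne t$ consist of $(T_0-1)n$ symbols from $\{0,1\}^g$. The number of their values that agree with those of $x$ in at least $\eta n/\mu$ symbols is at most

$$2^{T_0n}\,2^{g((T_0-1)n-\eta n/\mu)},$$

which is less than $\Theta$ by (31). Distinct words of a $t$-fiber have distinct values of these sequences. So the $t$-fiber of $\tilde x$ contains a word $\hat x$ with

$$d_{G_{t'}}(x,\hat x)\ge1-\eta/\mu\qquad\text{for all }t'\ne t.$$

Apply (33) to $x$ and $\hat x$. The terms with $t'\ne t$ add up to at least $-\eta$. The two words have the same $G_t$, hence the same $G'_t$, and $\hat x$ has the base part of $\tilde x$. Therefore

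$$d_{\ell_t}(x,\tilde x)\le d_{r_t}(x,\tilde x)+2\eta.$$

Thus the base parts of $\mathcal D$ form an $\varepsilon_*$-dense code on which every test holds with slack $\varepsilon_*$. By Lemma 9, the machine halts. This proves part 2, and with it Theorem 2. ∎

## VIII. CONCLUSION

We studied the scalar Gaussian wiretap channel with a cooperative jammer and prescribed finite constellations. For every admissible cross gain, and hence for almost every cross gain, no algorithm approximates its weak or strong secrecy capacity to within a constant for all constellations. When the high rate in our reduction is achievable, the jammer achieves it with a linear code over $\mathbb Z_M$, and the leakage decays exponentially. The difficulty lies in deciding whether a suitable code of some length exists. Whether the same conclusion holds for non-degraded channels with rational, quadratic or cubic cross gains is not settled here.

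## APPENDIX A
## PROOF OF LEMMA 5

Keep one codeword for each element of $o(\mathcal C)$, and let $X$ be uniform on these words. Put $U=u(X)$ and $V=v(X)$. Since $u$ is anchored, $H(U)\ge n(1-\varepsilon)$. By (3), $H(U|V)\le nh(\varepsilon)$, so

$$H(V)\ge n(1-\varepsilon-h(\varepsilon)).$$

By Lemma 1, we can couple $X$ with a uniform binary string $Y$ so that

$$\mathbb E\,d(V,Y)\le\delta_1:=\sqrt{\varepsilon+h(\varepsilon)}.$$

Obtain $\tilde Y$ by flipping each bit of $Y$ independently with probability $1/4$. Given $(Y,\tilde Y)$, draw $X$ and $\tilde X$ independently from the corresponding conditional distributions of this coupling. With $\tilde U=u(\tilde X)$, (3) gives

$$\mathbb E\,d(U,\tilde U)\le\tfrac14+2\delta_1+\varepsilon. \tag{34}$$

Now write bits as $\pm1$, and let $f_i(y)=\mathbb E[U_i|Y=y]$. Then

$$\mathbb E[U_i\tilde U_i]=\sum_{D\subseteq[n]}2^{-|D|}\hat f_i(D)^2.$$

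Let $a_0$ and $a_1$ be the averages over $i$ of the Fourier weights of $f_i$ in degrees 0 and 1. The total weight of each $f_i$ is at most 1, so (34) implies

$$\tfrac12-4\delta_1-2\varepsilon\le a_0+\tfrac12a_1+\tfrac14(1-a_1).$$

By Pinsker's inequality, $(\mathbb EU_i)^2\le2(1-H(U_i))$, and hence $a_0\le2\varepsilon$. It follows that

$$1-a_1\le16(\delta_1+\varepsilon). \tag{35}$$

Let $L_i$ be the degree 1 part of $f_i$, and put

$$\eta_i=\mathbb E(U_i-L_i(Y))^2=1-\mathbb E\,L_i(Y)^2.$$

The average of the $\eta_i$ is $1-a_1$. Let $g_i$ be the sign of $L_i$, with ties broken arbitrarily. It is the nearest $\pm1$ value to $L_i$, so $\mathbb E(g_i-L_i)^2\le\eta_i$. Consequently $g_i$ has weight at least $1-\eta_i$ in degree 1, and $\Pr(U_i\ne g_i(Y))\le\eta_i$.

By Lemma 2 and (35), there are indices $j(i)$ and signs $\zeta_i$ such that

$$\frac1n\sum_i\Pr\big(U_i\ne\zeta_iY_{j(i)}\big)\le\delta_2:=C'(\delta_1+\varepsilon), \tag{36}$$

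where $C'$ is an absolute constant. From (36),

$$n(1-\varepsilon)\le H(U)\le|j([n])|+nh(\delta_2).$$

So $j$ agrees with a permutation $\tau$ at all but $(\varepsilon+h(\delta_2))n$ points. Replacing $j$ with $\tau$, and then $Y$ with $V$, we obtain

$$\frac1n\sum_i\Pr\big(U_i\ne\zeta_iV_{\tau(i)}\big)\le\delta_3:=\delta_2+\varepsilon+h(\delta_2)+\delta_1.$$

The string $(U_iV_{\tau(i)})_{i\in[n]}$ therefore has entropy at most $nh(\delta_3)$, and it takes some value with probability at least $2^{-nh(\delta_3)}$. The words with this value form an $(\varepsilon+h(\delta_3))$-dense subcode, on which $v\simeq u\circ\tau^{-1}$.

Finally, $h(t)\le2\sqrt t$ gives $\delta_1,\delta_2=O(\varepsilon^{1/4})$, then $\delta_3=O(\varepsilon^{1/8})$, and then $\varepsilon+h(\delta_3)=O(\varepsilon^{1/16})$, all with absolute constants. ∎
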